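# Incremental Learning from Positive Data with a Growing Example Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners for indexable concept classes that keep their last hypothesis and an unordered set of at most $f(n)$ examples. Here $n$ is the number of different examples seen, and $f$ is nondecreasing. For constant $f$, Lange and Zeugmann proved that each additional example increases the learning power. We ask how far this extends to growing $f$.

First, let $f\ge1$ be computable. The learning power strictly increases from $f$ to $f+1$ if $f=o(\sqrt n)$, and from $f$ to $2f+1$ if $f=o(n)$. If $f=O(n^\alpha)$ with $1/2\le\alpha<1$, adding $\lfloor n^\gamma\rfloor$ examples suffices for every $\gamma>2-1/\alpha$. Linear memories also form an infinite hierarchy. The lower bounds hold even for noncomputable learners.

Second, one more example does not always help: it adds nothing to $\lfloor\rho n\rfloor$ for any $\rho>0$. The power of conservative learning is reached exactly when $f(n)\ge n-O(1)$.

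Third, some class is learnable without stored examples, but requires $f(n)\ge n-O(1)$ if both hypothesis and memory must be set-driven.

*Key words:* Inductive inference, Example memory, Hierarchy theorems, Sample compression

## 1. INTRODUCTION

In Gold's [10] model, a learner reads an enumeration of a concept and must settle on a correct description of it. The learner may consult all past data at any time. Incremental learning asks how much of these data really has to be kept.

An *iterative* learner remembers only its last hypothesis (cf. Wiehagen [17]). Fulk, Jain and Osherson [9] allowed it to store $k$ examples as well. Lange and Zeugmann [13] proved two basic facts about the resulting learning types $BEM_k$. They form a strict hierarchy, and each of them is properly contained in set-driven, or equivalently conservative, learning. The set-driven learner in their simulation has access to all the examples. The present paper concerns the range between a constant number of examples and all of them.

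The closest earlier work is that of Carlucci [4] and Carlucci, Jain and Stephan [5]. They continued the hierarchy through the constructive ordinals by counting down the extensions of the memory. The memory of such a learner is still bounded on each single presentation. Constant example memories were further studied by Case *et al.* [6] and, for language generation, by Kleinberg *et al.* [12]. Growing memories whose size is measured in bits were considered by Freivalds, Kinber and Smith [8] and by Kinber and Stephan [11].

We allow $f(n)$ stored examples after $n$ different ones have been seen. It is not obvious that such a budget can be put to use. Once its hypothesis has converged, a learner has no counter, and it need not recognize a repetition. Yet it may enlarge its memory only when the stored set itself proves that enough different examples have gone by. A separation faces a second obstacle. A competing learner can postpone its convergence, and so start with a budget larger than any given constant.

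Both obstacles are overcome by a clock that runs on two stored examples (cf. Lemma 7). An argument from sample compression bounds the number of examples that any learner can be sure to collect (cf. Lemma 5). Together they give a strict hierarchy through all computable sublinear budgets. Below $\sqrt n$, a single additional example already matters (cf. Theorem 11). In our setting of indexable classes and hypothesis spaces, the constant and the ordinal hierarchies lie below every unbounded computable level of the new one (cf. Theorem 4).

We also show where improvement ends. Shifting the argument of the budget never changes the learning power. Hence one more example is useless at linear budgets (cf. Corollary 3). Conservative learning is reached only if all but a constant number of examples may be stored (cf. Theorem 12). The same budget can be necessary for making the hypothesis and memory of an iterative learner set-driven (cf. Theorem 16).

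Section 2 fixes the model. Section 3 contains the results, and Section 4 lists what remains open.

## 2. FORMALIZING A GROWING EXAMPLE MEMORY

We use the setting of [13]. Let $\mathbb N=\{0,1,2,\dots\}$, and let $\subset$ denote proper inclusion. The set of entries of a sequence $\sigma$ is $\sigma^+$. We say that $\sigma$ is *over* $A$ if $\sigma^+\subseteq A$.

A *concept* is a nonempty subset of a recursively enumerable domain. A *text* for a concept $c$ is an infinite sequence $t$ with $t^+=c$. A class is *indexable* if it has an effective enumeration with uniformly decidable membership. Target classes are always indexable, and hypothesis spaces $(h_j)_{j\in\mathbb N}$ are enumerations of this kind. They may contain additional concepts and repetitions. Thus we may add all finite concepts to a hypothesis space, and we may pad an index with finite side data.

A *learner* is a partial map $M$ whose *states* are pairs $(j,S)$ of a hypothesis $j$ and a finite set $S$, the *memory*. The first example $x$ yields a state $M(x)=(j,S)$ with $S\subseteq\{x\}$. Each further example $x$ yields a state $M((j,S),x)=(j',S')$ with $S'\subseteq S\cup\{x\}$. We write $M[\sigma]$ for the state after a nonempty sequence $\sigma$. A *budget* is a nondecreasing function $f:\mathbb N\to\mathbb N$.

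DEFINITION 1. *$M$ is an **$f$-learner** for a class $\mathcal C$ if, with respect to some hypothesis space, the following holds for every $c\in\mathcal C$.*

(1) *For every nonempty finite $\sigma$ over $c$, the state $M[\sigma]$ is defined, and its memory has at most $f(|\sigma^+|)$ elements.*

(2) *On every text for $c$, the hypotheses converge to an index $j$ with $h_j=c$.*

*$BEM_f$ is the collection of indexable classes that have a computable $f$-learner.*

Constant budgets give the types $BEM_k$, and $BEM_0$ is iterative learning, $IT$. We call $f$ *almost full* if there is a constant $b$ with $f(n)\ge n-b$ for all $n$.

We need three more learning types from [13].

- In $CONSV$, a machine sees all past data but changes a hypothesis only when the data contradict it (cf. Angluin [2]).
- In $FB$, an iterative machine may ask in each step whether one element of its choice has already occurred.
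- In *FIN-INF*, a machine reads a labeled enumeration of the whole domain and outputs a single hypothesis, which must be correct.

DEFINITION 2. *We write $f\prec g$ if some class in $BEM_g\cap\textit{FIN-INF}$ has no $f$-learner, computable or not.*

If $f\le g$ and $f\prec g$, then $BEM_f\subset BEM_g$. We use the following published results.

PROPOSITION 1 (Blum and Blum [3]). *If a learner, computable or not, identifies $c$ from every text, then it has a **locking sequence** for $c$. This is a nonempty finite sequence over $c$ after which the hypothesis is correct and is not changed by any continuation over $c$.*

PROPOSITION 2 (Lange and Zeugmann [14]). *An indexable class is in $CONSV$ iff it is identified by a **set-driven** machine, i.e., one that computes its hypothesis from the set of examples seen.*

PROPOSITION 3 (Lange and Zeugmann [13], Theorem 9). *FIN-INF $\subset FB$.*

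Finally, we record a counting fact of the kind used in [13]. A set of size $u$ has at most $(u+1)^{m-1}$ subsets with fewer than $m$ elements. For fixed $s\ge0$ and $m\ge1$,

$$\binom vm>(v+s+1)^{m-1}\quad\text{for all sufficiently large }v.\tag{1}$$

## 3. RESULTS

We begin with simulations, which show what a larger budget cannot achieve. Then we analyze a finite problem about collecting examples and derive the hierarchy from it. The last subsection treats set-driven memories.

### 3.1. *On the Limitations of a Larger Budget*

An unrestricted example memory is known to have the power of set-driven learning (cf. [4, 5]). A side remark in [13] equates it with general learning in the limit instead, so we include a proof for our setting. It follows the idea of Theorem 3 in [13].

THEOREM 1. *$BEM_f\subseteq CONSV$ for every budget $f$. Equality holds if $f$ is almost full.*

*Proof.* Let $M$ be a computable $f$-learner for $\mathcal C$, and let $A$ be a finite subset of some $c\in\mathcal C$. Call a nonempty sequence $\sigma$ over $A$ *stable in $A$* if no continuation over $A$ changes the hypothesis of $M[\sigma]$. This is decidable, since at most $2^{|A|}$ states with that hypothesis have to be explored.

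On input $A$, a set-driven machine inspects the first $|A|$ members of a fixed enumeration of all finite sequences. It outputs the hypothesis of the first one that is stable in $A$. If there is none, it outputs a canonical index for $A$.

If $c$ is finite, either output is correct for $A=c$. If $c$ is infinite, the machine converges to the hypothesis of the first locking sequence for $c$. Proposition 2 gives the inclusion.

Conversely, let $f(n)\ge n-b$. A learner can pad its hypothesis with the first $b$ different examples and store all the others. It can therefore run any set-driven machine. ∎

The next two theorems use a common simulation. A learner $M'$ represents a state $(j,S)$ of a computable learner $M$ as follows. Its hypothesis is $j$, padded with a set $H\subseteq S$ and further side data. Its memory is $S\setminus H$. It has three operations.

- *Pass* the current example $x$: move to $(j',S')=M((j,S),x)$ and replace $H$ by $H\cap S'$. This is legal because $S'\setminus H\subseteq(S\setminus H)\cup\{x\}$.
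- *Flush*: set $H=S$, which empties the memory of $M'$.
- *Probe* with an example $a$ already seen: run $M$ from $(j,S)$ on $a,a,\dots$ until the hypothesis changes or a state repeats. In the first case, adopt the state reached and flush. In the second case, discard the run.

A probe terminates, since all memories in its run are subsets of $S\cup\{a\}$.

*Observation.* Let $M$ identify $c$, and let $M'$ read a text for $c$. Let $t'$ be the sequence fed to $M$, without the discarded runs. Suppose that $t'^+=c$, and that $M'$ passes or probes in almost every step. Suppose also that it flushes outside probes, and changes its side data, only finitely often. Then $M'$ converges to a correct hypothesis.

Indeed, if $t'$ is infinite, it is a text for $c$, and $j$ converges to a correct index. If $t'$ is finite, a late probe shows that $M$ keeps $j$ on a text $t',a,a,\dots$ for $c$, so again $j$ is correct. After the last change of $j$ and the last flush, $H$ can only shrink.

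THEOREM 2. *$BEM_{f(n+1)}=BEM_{f(n)}$ for every budget $f$.*

*Proof.* By Theorem 1, we may assume that $f$ is not almost full. Let $M$ be a computable $f(n+1)$-learner for $\mathcal C$. A *shortcut* is a pair $(\sigma,\tau)$ of nonempty sequences with $\sigma^+\subset\tau^+$ and $M[\sigma]=M[\tau]$.

*Claim.* There is a shortcut over every infinite $c\in\mathcal C$.

Let $\lambda$ be a locking sequence for $c$, and let $s=|\lambda^+|$. Choose $m\ge1$ with $f(s+m+1)<m$. Take a large finite $V\subseteq c\setminus\lambda^+$, and fix a listing of each $m$-element subset of $V$. After $\lambda$ and such a listing, the memory has fewer than $m$ elements. By (1), there are listings $\mu,\nu$ of different sets with $M[\lambda\mu]=M[\lambda\nu]$. Then $(\lambda\mu\mu,\lambda\nu\mu)$ is a shortcut, and the claim follows.

The learner $M'$ works in two phases.

*Phase 1.* The memory is empty, and the hypothesis is a canonical index for the set $A$ of examples seen. $M'$ looks for a shortcut over $A$ among the first $|A|$ pairs of sequences. Suppose it finds $(\sigma,\tau)$. It then fixes $z\in\tau^+\setminus\sigma^+$ and $a\in\sigma^+$ as side data. It feeds $M$ with $\tau$ followed by a listing of $A\setminus\{z\}$, flushes, and enters Phase 2.

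*Phase 2.* $M'$ passes every example other than $z$. On $z$, it probes with $a$.

If Phase 1 never ends, the target is finite by the claim, and it is identified. Otherwise the Observation applies.

In Phase 2 the simulated state is $M[\tau\xi]=M[\sigma\xi]$, where $\xi$ consists of examples seen and does not contain $z$. If $M'$ has seen $n$ different examples, then $\sigma\xi$ contains at most $n-1$. Hence the simulated memory has at most $f(n)$ elements. ∎

COROLLARY 3.

(1) *If $f,g$ are budgets, $f$ is unbounded, and $g(n)\le f(n)$ for almost all $n$, then $BEM_g\subseteq BEM_f$.*

(2) *$BEM_{\lfloor\rho n\rfloor+k}=BEM_{\lfloor\rho n\rfloor}$ for every real $\rho>0$ and every $k\in\mathbb N$.*

*Proof.* For a suitable $b$ and all $n$, we have $g(n)\le f(n+b)$ and $\lfloor\rho n\rfloor+k\le\lfloor\rho(n+b)\rfloor$, respectively. Apply Theorem 2 $b$ times. ∎

THEOREM 4. *Suppose $\mathcal C$ is identified by a computable learner whose memory size is bounded on each single text for a concept in $\mathcal C$. Then $\mathcal C\in BEM_g$ for every unbounded computable budget $g$.*

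*Proof.* The side data of $M'$ are a set $Z$ of examples. $M'$ feeds the first example to the given learner, puts it into $Z$, and flushes. Later, it probes with the current example $x$ if $x\in Z$, and passes $x$ otherwise. If a pass would leave more than $g(|Z|)$ examples in its memory, it also flushes and adds $x$ to $Z$. Thus $M'$ respects the budget.

Every example is fed at its first occurrence. So $t'$ is finite or a text for the target, and the simulated memory sizes are bounded. Since $g$ is unbounded, $Z$ grows only finitely often. The Observation applies. ∎

An ordinal count-down permits only finitely many extensions of the memory on a text. Theorem 4 therefore covers the learners of [4, 5] when they are used in our setting.

### 3.2. *On Collecting Examples within a Budget*

After a locking sequence, a learner can do nothing but select examples. We now study this activity on a finite set.

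DEFINITION 3. *A **selector** $P=(U,T,\delta)$ consists of a finite nonempty **universe** $U$, a finite **stock** $T$ disjoint from $U$, and a map with $\delta(S,x)\subseteq S\cup\{x\}$ for $S\subseteq T\cup U$ and $x\in U$. For a sequence $\tau$ over $U$, let $P[\tau]$ be the state reached from $T$ on $\tau$.*

(1) *$P$ is **$g$-bounded** if $|P[\tau]|\le g(|\tau^+|)$ for all $\tau$, including the empty sequence. Here $g$ is nondecreasing and may be real-valued.*

(2) *$P$ **collects** $k$ if $|P[\tau]\cap U|\ge k$ whenever $\tau^+=U$.*

(3) *$P$ is **alert** if $P[\tau]\cap U\ne\emptyset$ for every nonempty $\tau$.*

(4) *$P$ is **plain** if it is alert and $T=\emptyset$.*

The *one-point selector* has an empty stock and keeps the only element of its universe. It is plain and collects 1.

The *sum* $P\oplus Q$ runs disjoint copies of $P$ and $Q$ side by side. Universe sizes, bounds and collected numbers add up. A sum of alert selectors is alert, and a sum of plain selectors is plain.

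Our first lemma is the lower bound behind the hierarchy. Its counting step is the sample compression argument of Littlestone and Warmuth [15]. The conclusion is akin to the lower bounds for deterministically counting distinct elements in a stream (cf. [1, 7]).

LEMMA 5. *Let $g\ge1$ be a budget. Let $P$ be a $g$-bounded selector that collects $k$, with $|U|<2^r$. Suppose the integers $0=n_0<\dots<n_r$ satisfy $n_i-n_{i-1}\ge8g(n_i)$ for $1\le i\le r$. Then $k\le g(n_r)$.*

*Proof.* We construct sequences $\sigma_i,\tau_i$ with

$$P[\sigma_i]=P[\tau_i],\qquad|\sigma_i^+|\le n_i,\qquad|U\setminus\tau_i^+|\le|U|/2^i.$$

Then $\tau_r^+=U$, and hence $k\le|P[\sigma_r]|\le g(n_r)$.

Let $\sigma_0,\tau_0$ be empty. For $i\ge1$, put $S=P[\sigma_{i-1}]$, $V=U\setminus\tau_{i-1}^+$, $v=|V|$ and $s=g(n_i)$. If $v=0$, keep both sequences. Assume $v>0$.

A *loop* at a state $R$ is a sequence leading from $R$ back to $R$. Let $W(R)$ be the set of elements that occur in loops at $R$. Since loops can be concatenated, a single loop contains all of $W(R)$.

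Take a tuple $a\in V^{8s}$ and read it over and over, starting in $S$. Some state $R(a)$ occurs at the end of two different rounds. Hence all entries of $a$ lie in $W(R(a))$. Moreover, $R(a)\subseteq S\cup a^+$. Since $n_{i-1}+8s\le n_i$, we have $|R(a)|\le s$ and $|S|\le s$.

*Claim.* Some $a$ satisfies $|W(R(a))\cap V|>v/2$.

Suppose not. Every tuple $a$ is determined by the following four items:

- a set $I$ of $s$ positions whose entries include all of $R(a)\setminus S$;
- the entries at these positions;
- the set $R(a)$, which is a subset of the union of $S$ and these entries;
- the other $7s$ entries, each of which lies in $W(R(a))\cap V$.

Using $\binom{8s}{s}\le(8e)^s$, we obtain

$$v^{8s}\le(8e)^s\cdot v^s\cdot4^s\cdot(v/2)^{7s}=(e/4)^s\,v^{8s}.$$

This contradiction proves the claim.

Choose $a$ as in the claim, and let $R(a)$ be reached after $p$ rounds. Set $\sigma_i=\sigma_{i-1}a^p$ and $\tau_i=\tau_{i-1}a^p\lambda$, where $\lambda$ is a loop at $R(a)$ containing all of $W(R(a))$. ∎

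COROLLARY 6. *Fix a budget $g$. Let a $g$-bounded selector with $|U|<2^r$ collect $k$.*

(1) *If $s\ge1$ is an integer with $g(8sr)\le s$, then $k\le s$.*

(2) *If $g=O(n^\alpha)$ with $0<\alpha<1$, then $k=O(r^{\alpha/(1-\alpha)})$.*

(3) *If $g(n)\le\varepsilon n+O(1)$ with $0<\varepsilon\le1/16$, then $k=O(2^{16\varepsilon r})$.*

*The implied constants do not depend on the selector or on $r$.*

*Proof.* We may replace $g$ by $\max\{g,1\}$. For (1), take $n_i=8si$. For (2), apply (1) with $s=\lceil Cr^{\alpha/(1-\alpha)}\rceil$ and a large constant $C$.

For (3), let $g(n)\le\varepsilon n+b$ and take $n_i=\lceil(n_{i-1}+8b)/(1-8\varepsilon)\rceil$. Then Lemma 5 applies, and $n_r=O((1-8\varepsilon)^{-r})$. Finally, $1-x\ge4^{-x}$ for $0\le x\le1/2$. ∎

Next comes the clock. It lets $d$ different elements go by, and then runs a given selector on a copy of its universe that is still untouched.

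LEMMA 7. *Let $P=(U,T,\delta)$ be alert and $g$-bounded, where $g\ge1$. Let $P$ collect $k$, and let $d>|T|$. Then there is a plain selector $P^{(d)}$ with a universe of size $3^d|U|$ that collects $k+1$. After $n$ different elements, it holds*

(1) *at most $2$ elements if $n\le d-|T|$, and*

(2) *at most $1+g(\max\{n-d,0\})$ elements in any case.*

*Proof.* The universe is $\mathbb Z_3^d\times U$. We call the first component of an element its *address*.

Given an input sequence, let $y_0$ be its first element. For $1\le j\le d$, let $y_j$ be the first element after $y_{j-1}$ whose address agrees with that of $y_{j-1}$ in digits $1,\dots,j-1$ and exceeds it by $1$ modulo $3$ in digit $j$. Let $w_j$ be the address of $y_j$.

*Claim 1.* No element read before $y_j$ shares its first $j$ digits with $y_j$. If the input exhausts the universe, then $y_0,\dots,y_d$ all exist.

We use induction on $j$, the case $j=0$ being trivial. Consider the elements having the first $j$ digits required of $y_j$. They share $j-1$ digits with $y_{j-1}$, so none of them occurs before $y_{j-1}$. None of them equals $y_{j-1}$. Thus $y_j$ is the first of them to occur at all, and it exists if the input is exhaustive. This proves Claim 1.

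*Phase 1.* Suppose $y_j$ has been read but $y_{j+1}$ has not, where $j<d$. The state consists of $y_j$, of $y_{j-1}$ if $j>0$, and of all $y_i$ with $d-1-|T|\le i\le j$.

*Phase 2.* Beginning with $y_d$, run $P$ on the elements of $\{w_d\}\times U$ and ignore all others. The $|T|$ elements $y_{d-1-|T|},\dots,y_{d-2}$ stand for the stock $T$, in a fixed order. The state is this copy of the state of $P$, together with $y_{d-1}$.

Each step adds at most the current element. It remains to show that these rules need no information beyond the unordered state.

*Claim 2.* A nonempty state determines the index $i$ of each address $w_i$ occurring in it.

For $i<j$, the addresses $w_i$ and $w_j$ first differ in digit $i+1$. There $w_j$ exceeds $w_i$ by $1$. Since $1\ne-1$ in $\mathbb Z_3$, two such addresses reveal which of them is older, and also the index of the older one.

As $P$ is alert, every state of Phase 2 contains both $w_{d-1}$ and $w_d$. So a state with only one address is $\{y_0\}$. In every other state, the two newest addresses have consecutive indices. This proves Claim 2.

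Hence the state determines the phase, the roles of its elements, and in Phase 2 the state of $P$. Therefore $P^{(d)}$ is a well-defined plain selector.

On exhaustive input, Claim 1 shows that Phase 2 reads all of $\{w_d\}\times U$. Together with $y_{d-1}$, at least $k+1$ elements are then held.

If $n\le d-|T|$, we are in Phase 1 with $j\le d-1-|T|$, which gives (1). Throughout Phase 1, at most $\max\{2,|T|+1\}\le1+g(0)$ elements are held. In Phase 2, the $d$ elements $y_0,\dots,y_{d-1}$ lie outside $\{w_d\}\times U$. So $P$ has read at most $n-d$ different elements, and (2) follows. ∎

Nesting clocks gives selectors that collect many elements slowly.

LEMMA 8. *Let $d_0\le d_1\le\cdots$ be positive integers, and let $j\in\mathbb N$. There is a plain selector that collects $2^j$, has a universe of size at most $2^{3(d_0+\dots+d_{j-1})}$, and is $(3n/d_i+3\cdot2^i-1)$-bounded for every $i\in\mathbb N$.*

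*Proof.* Let $R_j$ be the one-point selector, and let $R_\ell=(R_{\ell+1}\oplus R_{\ell+1})^{(d_\ell)}$ for $\ell<j$. Then $R_0$ collects $2^j$. Its universe has the stated size because $2\cdot3^d\le2^{3d}$ for $d\ge1$.

Fix $i$ and put $a=3/d_i$. The selector $R_j$ is $(an+2)$-bounded. Suppose $R_{\ell+1}$ is $(an+b)$-bounded with $b\ge2$. By Lemma 7, $R_\ell$ holds at most $2$ elements for $n\le d_\ell$, and at most $a(n-d_\ell)+2b+1$ otherwise.

For $\ell\ge i$ we have $ad_\ell\ge3$, so the bound $an+2$ is preserved. Each of the at most $i$ remaining levels replaces $b$ by $2b+1$. The final constant is at most $3\cdot2^i-1$. ∎

### 3.3. *On the Strength of a Larger Budget*

We now turn selectors into concept classes. As in [9, 13], there is one infinite concept, and a marker announces the finite ones. Our finite concepts contain graphs of polynomials, that is, Reed–Solomon codewords [16].

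Let $g$ be a computable budget with $g(1)\ge1$. Consider all triples $(P,k,q)$ such that $P$ is a plain $g$-bounded selector on some universe $\{1,\dots,N\}$, $P$ collects $k\ge1$, and $q>N$ is prime. These conditions are decidable, since one only has to inspect the finitely many pairs $(P[\tau],\tau^+)$.

Enumerate the triples effectively and without repetition as $(P_e,k_e,q_e)$, $e\in\mathbb N$, with universe sizes $N_e$. Put

$$X_e=\{e\}\times\{1,\dots,N_e\}\times\mathbb F_{q_e},\qquad X_{<e}=\bigcup_{i<e}X_i,\qquad L=\bigcup_eX_e.$$

Let $\#$ be a new symbol. For each polynomial $p$ over $\mathbb F_{q_e}$ of degree less than $k_e$, put

$$G_{e,p}=\{(e,u,p(u))\mid1\le u\le N_e\},\qquad c_{e,p}=\{\#\}\cup X_{<e}\cup G_{e,p}.$$

The class $\mathcal C_g$ consists of $L$ and all $c_{e,p}$. It is indexable. The listed concepts are pairwise different, since $k_e\le N_e<q_e$.

LEMMA 9. *$\mathcal C_g\in BEM_g\cap\textit{FIN-INF}$.*

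*Proof.* Take a one-one enumeration of $\mathcal C_g$ as hypothesis space. Let $e$ be the largest index such that an example from $X_e$ has been seen. The learner runs $P_e$ on the second components of the examples from $X_e$. For each $u$ in the state of $P_e$, it stores one example $(e,u,v)$.

Since $P_e$ is alert, the memory reveals $e$. An example with a smaller index is ignored. An example with a larger index makes the learner drop its memory and start the corresponding selector. The marker does not affect the memory. Thus the budget $g$ is respected.

The hypothesis is $L$ until $\#$ appears, and is a finite concept from then on. If at least $k_e$ points of $X_e$ are stored, the learner interpolates $p$ through the $k_e$ points with the smallest $u$ and guesses $c_{e,p}$. Otherwise it guesses a fixed finite member of $\mathcal C_g$.

Clearly $L$ is identified. Once all of $c_{e,p}$ has been seen, the memory always consists of at least $k_e$ points of $G_{e,p}$. So $c_{e,p}$ is identified, too.

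From labeled data, output $L$ if $\#$ is negative. Otherwise, find the least $e$ such that $X_e$ contains a negative example, and read $p$ off the labels of $X_e$. ∎

Conversely, any learner for $\mathcal C_g$ must contain good selectors.

LEMMA 10. *Suppose $\mathcal C_g$ has an $f$-learner $M$, computable or not. Then there is a constant $b$ with the following property. For every plain $g$-bounded selector $P$ that collects $k\ge1$, there is an alert $f(b+n)$-bounded selector that collects $k$ and whose universe is no larger than that of $P$.*

*Proof.* Among the locking sequences for $L$, choose $\sigma$ so that the memory $T$ of $M[\sigma]$ has minimum size. Put $b=|\sigma^+|$.

Let $P$ and $k$ be given, with universe $\{1,\dots,N\}$. Choose $e$ with $(P_e,k_e)=(P,k)$ so large that $\sigma^+\subseteq X_{<e}$ and that $q=q_e$ satisfies

$$q^k>2^b(Nq+1)^{k-1}.\tag{2}$$

On continuations of $\sigma$ over $G_{e,p}$, the hypothesis of $M$ is constant. So the memory updates of $M$ define a selector $Q_p$ with universe $G_{e,p}$ and stock $T$. (Unreachable states are left unchanged by every input.) This selector is $f(b+n)$-bounded.

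*Claim.* Some $Q_p$ collects $k$.

Otherwise, for each of the $q^k$ polynomials $p$, there is a sequence $\tau_p$ with $\tau_p^+=G_{e,p}$ after which fewer than $k$ elements of $X_e$ are stored. The right-hand side of (2) bounds the number of such memories. Hence $M[\sigma\tau_p]=M[\sigma\tau_{p'}]$ for some $p\ne p'$.

Append the same text for $\{\#\}\cup X_{<e}$ to both sequences. We obtain texts for $c_{e,p}$ and $c_{e,p'}$ on which $M$ has the same limit. This contradiction proves the claim.

Let $Q_p=(G_{e,p},T,\delta)$ be as in the claim. It remains to make it alert. Every extension of $\sigma$ over $L$ is a locking sequence, so every reachable state has at least $|T|$ elements. Thus $T$ is the only reachable state disjoint from $G_{e,p}$.

Restrict the universe to $U=\{x\in G_{e,p}\mid\delta(T,x)\ne T\}$, which is nonempty because $k\ge1$. Define

$$\delta'(S,x)=\begin{cases}\delta(S,x),&\text{if }\delta(S,x)\ne T,\\ \delta(T,x),&\text{otherwise.}\end{cases}$$

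In the second case $T\subseteq S$, so $Q=(U,T,\delta')$ is a selector.

For each $\tau$ over $U$ we have $Q[\tau]=Q_p[\tau']$, where $\tau'$ arises from $\tau$ by doubling some entries. Hence $Q$ is $f(b+n)$-bounded. It never returns to $T$, so it is alert.

Finally, let $\tau^+=U$. Prefixing $\tau'$ with a listing of $G_{e,p}\setminus U$ does not change its final state, and makes it exhaust $G_{e,p}$. That state is contained in $T\cup U$. Therefore $Q$ collects $k$. ∎

We can now prove the main theorem. Lemma 10 extracts a selector from a supposed learner with the smaller budget. The clock compensates for its head start $b$, and the spare budget improves it. The improved selector is again one that the learner has to match. Repeating this contradicts Lemma 5.

THEOREM 11. *Let $f\ge1$ be a computable budget.*

(1) *If $\liminf_{n\to\infty}f(n)/\sqrt n=0$, then $f\prec f+1$.*

(2) *If $f=O(n^\alpha)$ with $1/2\le\alpha<1$, and $\gamma>2-1/\alpha$, then $f\prec f+\lfloor n^\gamma\rfloor$.*

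(3) *If $f=o(n)$, then $f\prec2f+1$.*

*Proof.* In each case we take $g=f+h+1$ for a computable budget $h$ specified below. In view of Lemma 9, we show that $\mathcal C_g$ has no $f$-learner. Suppose it has one. Let $b$ be as in Lemma 10, and put $d=b+g(b)$.

*Claim.* If $Q$ is alert and $(g(b+n)-1)$-bounded, then $Q^{(d)}$ is defined and $g$-bounded.

The stock $T$ of $Q$ has fewer than $g(b)$ elements, so $d-|T|>b$. For $n\le b$, Lemma 7 gives the bound $2\le g(n)$. For $n>b$, it gives $g(b+\max\{n-d,0\})\le g(n)$. This proves the claim.

We define plain $g$-bounded selectors $B_0,B_1,\dots$, where $B_i$ collects $m_i$. Let $B_0$ be the one-point selector, with $m_0=1$. Given $B_i$, let $Q_i$ be the selector provided by Lemma 10, and set

$$B_{i+1}=(Q_i\oplus R_i)^{(d)}.$$

Here $R_i$ is either omitted, or is an alert $h(b+n)$-bounded selector with a universe of size at most $2^{3di}$. By the claim, $B_{i+1}$ is $g$-bounded. We may take $m_{i+1}$ to be $m_i+1$ plus the number collected by $R_i$.

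By induction, the universe of $B_i$ has size at most $2^{3di}$. Consequently, for $i\ge1$,

$$Q_i\text{ is }f(b+n)\text{-bounded, collects }m_i,\text{ and has a universe of size}<2^{4di}.\tag{3}$$

*Case 1.* For Assertion (1), let $h=0$ and omit $R_i$. Then $m_i=i+1$. By the assumption on $f$, there is an $n$ such that $s=f(b+n)$ satisfies $32ds^2\le n$. Corollary 6(1), applied to $Q_s$ with $r=4ds$, gives $m_s\le s$. This is a contradiction.

*Case 2.* For Assertion (2), choose a rational $\eta$ with $2-1/\alpha<\eta<\min\{\gamma,1\}$. Put $\beta=\eta/(1-\eta)$ and $h(n)=\lceil9n^\eta\rceil$.

Apply Lemma 8 with $d_\ell=\lceil2^{\ell/\beta}\rceil$. For $n\ge1$, choose $\ell$ with $n^\eta\le2^\ell<2n^\eta$. Then $d_\ell\ge n^{1-\eta}$, and so $3n/d_\ell+3\cdot2^\ell\le9n^\eta$. Thus all the resulting selectors are $h$-bounded.

The one that collects $2^j$ has a universe of size $2^{O(2^{j/\beta})}$. Hence we can choose $R_i$ among them, with a universe of size at most $2^i$, so that it collects $\Omega(i^\beta)$. It follows that $m_i=\Omega(i^{\beta+1})$.

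On the other hand, (3) and Corollary 6(2) give $m_i=O(i^{\alpha/(1-\alpha)})$. This is a contradiction, since

$$\beta+1=\frac1{1-\eta}>\frac\alpha{1-\alpha}.$$

Moreover, $\mathcal C_g\in BEM_{f+\lfloor n^\gamma\rfloor}$ by Corollary 3(1).

*Case 3.* For Assertion (3), let $h=f$ and $R_i=Q_i$. Then $m_i\ge2^i$. But (3) and Corollary 6(3) with $\varepsilon=1/(128d)$ give $m_i=O(2^{i/2})$, a contradiction. ∎

The same classes also separate linear budgets and locate the top of the hierarchy.

THEOREM 12.

(1) *$\lfloor\rho n/200\rfloor\prec\lfloor\rho n\rfloor$ for every rational $\rho$ with $0<\rho\le1$.*

(2) *A budget $f$ satisfies $BEM_f=CONSV$ iff it is almost full. If it is not almost full, then $f\prec n$.*

*Proof.* For (1), put $g(n)=\lfloor\rho n\rfloor+2$ and $d=\lceil3/\rho\rceil\le4/\rho$. By Lemma 9 and Corollary 3(2), $\mathcal C_g\in BEM_{\lfloor\rho n\rfloor}$.

Apply Lemma 8 with all $d_i=d$, and use its bound for $i=0$. For every $j$, we obtain a plain $g$-bounded selector that collects $2^j$ on a universe of size less than $2^{3dj+1}$. If $\mathcal C_g$ had a $\lfloor\rho n/200\rfloor$-learner, then Lemma 10 and Corollary 6(3) would give

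$$2^j=O(2^{48dj\rho/200})=O(2^{0.96j}),$$

which is false.

For (2), put $g(n)=n$. The selector that keeps everything on a universe of size $k$ is plain and $g$-bounded, and it collects $k$. If $\mathcal C_g$ has an $f$-learner, Lemma 10 yields $f(b+k)\ge k$ for all $k\ge1$. So $f$ is almost full. The rest follows from Theorem 1 and Lemma 9. ∎

In particular, each of the growth rates $\log^*n$, $\log n$, $\sqrt n$ and $n/\log n$ is, up to a constant factor, the memory requirement of some class.

COROLLARY 13. *Let $f\ge1$ be an unbounded computable budget with $f=o(n)$. Some class in $BEM_{2f+1}\cap FB$ belongs to no $BEM_{f'}$ with $f'(n)\le f(n)$ for almost all $n$. Every computable learner for this class uses an unbounded memory on some text.*

*Proof.* Combine Theorem 11(3) with Proposition 3, Corollary 3(1) and Theorem 4. ∎

### 3.4. *On the Cost of a Set-Driven Memory*

The clock depends on the order of the data. We show that some such dependence is unavoidable.

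DEFINITION 4. *An $f$-learner $M$ for $\mathcal C$ has **set-driven states** if, for sequences $\sigma$ over concepts in $\mathcal C$, both the hypothesis and the memory of $M[\sigma]$ depend only on $\sigma^+$.*

For such a learner we write $M[A]$ for the state belonging to the set $A$. Reading the same further examples shows that

$$M[A]=M[A']\ \text{ implies }\ M[A\cup E]=M[A'\cup E],\tag{4}$$

provided each of the two unions is a finite subset of a concept in $\mathcal C$.

LEMMA 14. *Let $M$ be an $f$-learner for $\mathcal C$ with set-driven states, where $f$ is not almost full. Let $F$ be the set of entries of a locking sequence for $c\in\mathcal C$. Then there is an $r$ such that every finite $A$ with $F\subseteq A\subseteq c$ has a subset $B$ with $|B|\le r$ and $M[F\cup B]=M[A]$.*

*Proof.* Take a minimal $B\subseteq A\setminus F$ with $M[F\cup B]=M[A]$.

Different subsets $B_1,B_2$ of $B$ give different states $M[F\cup B_1]$ and $M[F\cup B_2]$. Otherwise, let $x\in B_1\setminus B_2$, say. Then (4) with $E=B\setminus\{x\}$ shows that $x$ can be removed from $B$, contrary to minimality.

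All these states have the same hypothesis, so their memories differ. Choose $m\ge1$ with $f(|F|+m)<m$. Considering the $m$-element subsets of $B$, we obtain $\binom{|B|}m\le(|B|+|F|+1)^{m-1}$. By (1), this bounds $|B|$ independently of $A$. ∎

COROLLARY 15. *Suppose $f$ is not almost full and $\mathcal C$ has a computable $f$-learner with set-driven states. Then $\mathcal C\in BEM_g$ for every unbounded computable budget $g$.*

*Proof.* Once $F$ has appeared in a text, the memory has at most $|F|+r$ elements by Lemma 14. Apply Theorem 4. ∎

Thus, for unbounded $f$, a computable learner with set-driven states needs an almost full budget on the witnesses of Theorem 11. This can happen even for a class that needs no example memory at all.

THEOREM 16. *There is an indexable class $\mathcal C\in IT$ such that every $f$-learner for $\mathcal C$ with set-driven states, computable or not, has an almost full budget $f$.*

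*Proof.* Call $\{i\}\times\mathbb N$ the $i$th *column*. Let $c_i$ be its complement in $\mathbb N\times\mathbb N$, and let $\mathcal C=\{c_i\mid i\in\mathbb N\}$.

An iterative learner starts from $c_0$ and replaces $c_i$ by $c_{i+1}$ whenever it reads an element of column $i$. It never abandons the target. It abandons every earlier guess, since columns are infinite. Hence $\mathcal C\in IT$.

Suppose $M$ is an $f$-learner for $\mathcal C$ with set-driven states, and $f$ is not almost full. Let $F_i$ be the set of entries of a locking sequence for $c_i$. Let $r$ be given by Lemma 14 for $c_0$ and $F_0$. Choose a set $J$ of $r+2$ positive indices whose columns miss $F_0$, and put

$$D=F_0\cup\bigcup_{i\in J}F_i,\qquad A=D\cap c_0.$$

Take $B\subseteq A$ with $|B|\le r$ and $M[F_0\cup B]=M[A]$. There are different $i,j\in J$ whose columns miss $B$. Since $F_0\cup B\subseteq A\cap c_i$, applying (4) with $E=A\cap c_i$ gives $M[A\cap c_i]=M[A]$. In the same way, $M[A\cap c_j]=M[A]$.

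The set $D\setminus c_0$ lies in column $0$, and hence in both $c_i$ and $c_j$. Applying (4) once more, we obtain $M[D\cap c_i]=M[D\cap c_j]$. But $F_i\subseteq D\cap c_i$ and $F_j\subseteq D\cap c_j$. So the hypothesis of this state describes both $c_i$ and $c_j$, a contradiction. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

The hierarchy of Lange and Zeugmann continues through all computable sublinear budgets, and it has infinitely many linear levels. Its finest form, in which a single example matters, holds for computable budgets below $\sqrt n$ and fails for $\lfloor\rho n\rfloor$. Their strict inclusion in $CONSV$ holds for exactly those budgets that are not almost full. Their set-driven simulation cannot in general save more than a constant number of examples, if the memory is to be set-driven as well.

Three questions remain. First, we do not know where between $\sqrt n$ and $n$ one additional example ceases to help. The case $f(n)=\lfloor n^{2/3}\rfloor$ is open. Second, we have not tried to optimize the factor 200, and we do not know whether any two slopes in $(0,1)$ give different learning types. Third, our budgets refer to the number of different examples. If repetitions are counted too, a learner may use them to drive its clock, and Lemma 5 no longer applies.
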